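# Comparing the Volumes of Zonotopes Generated by Multi-input Matrix Pairs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable region of a linear discrete-time system with bounded inputs is a zonotope generated by a matrix pair $\{A,B\}$, and its volume is used to rank systems by control ability. For one input and positive eigenvalues, this volume has a closed form. We prove that, with sufficiently many inputs, no algorithm can carry out the ranking. There is a fixed rational matrix $A$, whose only eigenvalue is $1/2$, for which it is undecidable whether two rational input matrices of a fixed size give infinite-time regions of equal volume. This holds even when the two matrices differ only in the gains of their columns. For rational pairs with eigenvalues in $\{1/2,1/4,\dots\}$, the volume is a computable rational number if $A$ is diagonalizable, whereas Jordan blocks of size two suffice for undecidability. For a fixed matrix with eigenvalues $0$ and $1$, it is undecidable whether two volumes agree at every finite horizon. The state dimensions and numbers of inputs in these constructions are large, and we do not estimate them.

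## 1. Introduction

Consider the linear discrete-time system

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^r,\quad \|u_k\|_\infty\le 1. \tag{1}$$

The states reachable from the origin in $N$ steps form the region $R_N$, which is the image of the cube $[-1,1]^{rN}$ under $P_N=[B,AB,\dots,A^{N-1}B]$. Zhao [1] uses the volume of $R_N$ to compare the control ability of different systems, or of one system under different parameters. For example, changing the bounds of the actuators replaces $B$ by $BD$, where $D$ is a positive diagonal matrix of gains.

Up to a translation and a factor $2$, the region $R_N$ is the following zonotope.

**Definition 1.** The zonotope with generators $z_1,z_2,\ldots\in\mathbb R^n$, where $\sum\|z_i\|<\infty$, is $\{\sum c_iz_i: c_i\in[0,1]\}$. The zonotope $E_N(A,B)$ generated by the pair $\{A,B\}$ has the columns of $P_N$ as generators, and $V_N(A,B)$ denotes its volume. We allow $N=\infty$ when $A$ is stable, that is, has spectral radius less than $1$.

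The volume is given by a classical formula (see [1, 4]), which passes to infinite families by taking limits.

**Theorem 1.** The zonotope with generators $z_i\in\mathbb R^n$ has volume

$$\sum_{i_1<\dots<i_n}\left|\det[z_{i_1},\dots,z_{i_n}]\right|. \tag{2}$$

For one input and eigenvalues $\lambda_i\in(0,1)$, this series has the value

$$V_\infty(A,B)=|\det P_n|\prod_i\frac1{1-\lambda_i}\prod_{i<j}\frac1{1-\lambda_i\lambda_j}. \tag{3}$$

The case of distinct eigenvalues is in [1], repeated eigenvalues are treated in [2], and a finite-time formula is given in [3]. Closed forms are also known for continuous-time integrators [5].

For any rational pair, eq. (2) gives $V_N$ exactly when $N$ is finite. If $A$ is stable, $V_\infty$ can be computed to any accuracy. Indeed, if $\gamma_N$ is the sum of the norms of the columns of $P_N$, Hadamard's inequality gives $0\le V_\infty-V_N\le(\gamma_\infty^n-\gamma_N^n)/n!$. So when two volumes differ, a long enough computation shows which is larger. The difficulty is to know when to stop, and this leads to two problems.

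**Problem 1.** Given rational $A,B^+,B^-$, decide whether $V_N(A,B^+)=V_N(A,B^-)$ for every finite $N$.

**Problem 2.** Given rational $A,B^+,B^-$ with $A$ stable, decide whether $V_\infty(A,B^+)$ is greater than, equal to, or less than $V_\infty(A,B^-)$.

We have not found either problem in the literature. The closest hardness results are the following.

1) Computing the volume of a finitely generated zonotope is #P-hard when the dimension varies [4]. Equality in the Alexandrov–Fenchel inequality for polytopes is not in the polynomial hierarchy unless the hierarchy collapses [6]. Both problems are solvable by algorithms.

2) Folkerts [7] proved that it is undecidable whether a given polynomial is the volume polynomial of some family of convex sets. There the sets are unknown, whereas ours are given explicitly.

3) Undecidability is known for reachability with non-convex input sets [8], and for repeated visits to a hyperplane from an algebraic set of initial states [9]. It is also known for the total variation distance of hidden Markov models [10]. That distance is a sum of absolute values, like eq. (2), but it involves products of several non-commuting matrices.

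We show that both problems are undecidable, for a fixed state matrix and a fixed number of inputs. Section 2 constructs two zonotopes whose volumes cancel except for a prescribed alternating sum of determinants. Section 3 makes that sum count the solutions of a Diophantine equation. **Problem 1** is treated in Section 4, for matrices with eigenvalues $0$ and $\lambda$, where $\lambda>0$ is any rational number. **Problem 2** is treated in Section 5, for matrices with a single prescribed rational eigenvalue in $(0,1)$. That section also shows that, for eigenvalues in $\{1/2,1/4,\dots\}$, undecidability begins exactly at Jordan blocks of size two. Section 6 gives two examples, the second of which has a transcendental volume. Throughout, $\mathbb N=\{0,1,2,\dots\}$.

## 2. Volume Computation of Zonotopes with Grouped Generators

Eq. (2) runs over all choices of $n$ generators. Only some choices will carry the arithmetic that we need, and we cannot evaluate the rest of the sum. In this section we arrange for the unwanted terms to be the same in two zonotopes.

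Fix $d\ge1$. A *measure* is a countable sum $\nu=\sum c_w\delta_w$ of point masses on $\mathbb R^d$, with real coefficients and $\sum|c_w|(1+\|w\|)<\infty$. For $t>0$, put $t_*\nu=\sum c_w\delta_{tw}$. For nonnegative measures $\nu_1,\dots,\nu_g$, let $V(\nu_1,\dots,\nu_g)$ be the volume of the zonotope in $\mathbb R^d\times\mathbb R^g$ with generators

$$\nu_i(\{w\})\,(w,e_i),\qquad w\in\mathbb R^d,\quad 1\le i\le g,$$

where $e_i$ is the $i$-th unit vector. Splitting a generator into positive multiples of itself with the same sum does not change a zonotope.

### 2.1. A product formula

We use a discrete version of the zonoid algebra of Breiding, Bürgisser, Lerario and Mathis [11]. Let $\mathcal A$ be the space of absolutely summable real combinations of symbols $\langle Y\rangle$, one for each linear subspace $Y\subseteq\mathbb R^d$, with the $\ell^1$ norm. Let $\omega_Y$ be the wedge product of an orthonormal basis of $Y$, and define

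$$\langle Y\rangle\langle Y'\rangle=\|\omega_Y\wedge\omega_{Y'}\|\,\langle Y+Y'\rangle .$$

The coefficient lies in $[0,1]$. This product makes $\mathcal A$ a commutative Banach algebra with unit $\langle 0\rangle$, graded by $\dim Y$. A product of more than $d$ elements of positive degree is zero. Hence $\log(1+x)$ and $\exp x$ are finite series when $x$ has no part of degree zero.

Let $\tau(x)$ be the coefficient of $\Omega=\langle\mathbb R^d\rangle$ in $x$. Put $[v]=\|v\|\langle\mathbb Rv\rangle$, so that

$$\tau([v_1]\cdots[v_d])=|\det[v_1,\dots,v_d]|.$$

Define $\partial(w_0,\dots,w_p)=[w_1-w_0]\cdots[w_p-w_0]$, with $\partial(w_0)=1$. This is symmetric in its $p+1$ arguments. Its norm is at most $\|(w_0,1)\wedge\dots\wedge(w_p,1)\|\le\prod(1+\|w_j\|)$. We may therefore define

$$\Phi(\nu)=\sum_{p=0}^d\frac1{(p+1)!}\int\partial(w_0,\dots,w_p)\,d\nu(w_0)\cdots d\nu(w_p). \tag{4}$$

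The degree-zero part of $\Phi(\nu)$ is the total mass of $\nu$.

**Lemma 1.** For nonnegative measures, $V(\nu_1,\dots,\nu_g)=\tau\big(\Phi(\nu_1)\cdots\Phi(\nu_g)\big)$.

**Proof.** A nonzero determinant in eq. (2) uses $p_i+1\ge1$ generators from group $i$, where $\sum p_i=d$. Take out their masses, and in each group subtract one column from the others. Expanding along the last $g$ rows gives the absolute value $\tau(\prod_i\partial_i)$, where $\partial_i$ is $\partial$ applied to the points chosen in group $i$. Summing over the unordered choices in group $i$ gives eq. (4). ∎

### 2.2. A lemma on the logarithm of $\Phi$

For $w_0,\dots,w_d\in\mathbb R^d$, let $\Delta_j=(-1)^j\det[w_0,\dots,\widehat{w_j},\dots,w_d]$. By Cramer's rule, $\sum\Delta_jw_j=0$. Put

$$\kappa(w_0,\dots,w_d)=\sum_{J\subseteq\{0,\dots,d\}}(-1)^{d+1-|J|}\Big|\sum_{j\in J}\Delta_j\Big|,\qquad K(\mu_0,\dots,\mu_d)=\int\kappa\,d\mu_0\cdots d\mu_d. \tag{5}$$

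The form $K$ is multilinear in the measures. It vanishes if one argument is $\delta_0$. Indeed, $w_j=0$ gives $\Delta_i=0$ for any $i\ne j$, and the terms of $\kappa$ with and without $i$ cancel.

**Lemma 2.** Let $\mu_0,\dots,\mu_d$ be probability measures, and let $\nu_s=\delta_0+\sum_js_j(\mu_j-\delta_0)$. The coefficient of $s_0s_1\cdots s_d$ in the polynomial $\tau(\log\Phi(\nu_s))$ is $K(\mu_0,\dots,\mu_d)$.

**Proof.** (1) We work modulo $s_0^2,\dots,s_d^2$. Write

$$s_J=\prod_{j\in J}s_j,\qquad Z_j=\int[w]\,d\mu_j,\qquad \partial_J=\int\partial\big((w_j)_{j\in J}\big)\prod_{j\in J}d\mu_j .$$

In a nonzero term of the expansion of eq. (4), the summand $(1-\sum s_j)\delta_0$ of $\nu_s$ is used at most once. So is each summand $s_j\mu_j$. With $Q=\prod_j(1+s_jZ_j)$, it follows that

$$\Phi(\nu_s)=\Big(1-\sum_j s_j\Big)Q+\sum_{J\ne\emptyset}s_J\partial_J=Q(1+R),$$

where

$$R=-\sum_js_j+\prod_j(1-s_jZ_j)\sum_{J\neq\emptyset}s_J\partial_J .$$

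Thus $\log\Phi(\nu_s)=\sum s_jZ_j+R-R^2/2+\cdots$.

(2) Call the degree of a term in $s$, minus its degree in $\mathcal A$, its *excess*. The terms $s_jZ_j$ have excess $0$, and every term of $R^i$ has excess $i$. The coefficient we seek has excess $(d+1)-d=1$. It therefore comes from $R$ alone, and equals

$$\sum_{J\ne\emptyset}(-1)^{d+1-|J|}\,\tau\Big(\partial_J\prod_{j\notin J}Z_j\Big).$$

(3) Consider the square matrix whose $j$-th column is $(w_j,1)$ for $j\in J$ and $(w_j,0)$ otherwise. Subtracting one column of $J$ from the other columns of $J$ shows that its absolute determinant is

$$\tau\Big(\partial\big((w_j)_{j\in J}\big)\prod_{j\notin J}[w_j]\Big).$$

Expanding instead along the last row gives $|\sum_{j\in J}\Delta_j|$. Integration yields eq. (5). ∎

### 2.3. Cancellation between two zonotopes

By Lemma 1, the logarithms of the groups add. We now choose two collections of groups with prescribed differences of moments, as in the Prouhet–Tarry–Escott problem.

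**Theorem 2.** Let $d,\ell\ge1$, and let a rational number $c_\beta$ be given for each $\beta\in\{1,\dots,\ell\}^{d+1}$. There are integers $g,M\ge1$ and positive rational numbers

$$\theta^\pm_{itl}\qquad(1\le i\le g,\quad 1\le t\le d,\quad 0\le l\le\ell)$$

with the following property. For all probability measures $\mu_1,\dots,\mu_\ell$, and with $\mu_0=\delta_0$, the measures $\nu_i^\pm=\sum_{t,l}\theta_{itl}^\pm\,t_*\mu_l$ satisfy

$$V(\nu_1^+,\dots,\nu_g^+)-V(\nu_1^-,\dots,\nu_g^-)=M\sum_\beta c_\beta K(\mu_{\beta_0},\dots,\mu_{\beta_d}). \tag{6}$$

**Proof.** (1) Let $\mathcal T$ be the affine space of real arrays $\theta=(\theta_{tl})$ with sum $1$, and let $\mathbf e_{tl}$ be the unit arrays. Define

$$F(\theta)=\log\Phi\Big(\sum_{t,l}\theta_{tl}\,t_*\mu_l\Big),\qquad\theta\in\mathcal T.$$

For $p\ge1$, the degree-$p$ part of $\Phi$ is a polynomial in $\theta$ of degree at most $p+1\le2p$. Hence $F$ is a polynomial of degree at most $2d$, with coefficients in $\mathcal A$.

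(2) By solving a Vandermonde system, choose rational $b_1,\dots,b_d$ such that $\sum_tb_tt^p$ is $0$ for $1\le p<d$ and $1$ for $p=d$. On polynomials $f$ of degree at most $2d$ on $\mathcal T$, define the functional

$$\Lambda f=\sum_{\beta,t}c_\beta b_t\cdot\Big(\text{coefficient of }s_0\cdots s_d\text{ in }f\Big(\mathbf e_{t0}+\sum_js_j(\mathbf e_{t\beta_j}-\mathbf e_{t0})\Big)\Big).$$

Replacing $\nu$ by $t_*\nu$ multiplies the degree-$p$ part of $\Phi(\nu)$ by $t^p$, and so does the same to $\log\Phi(\nu)$. Since $F$ has no part of degree zero, Lemma 2 gives

$$\Lambda F=\mathcal K\,\Omega,\qquad \mathcal K=\sum_\beta c_\beta K(\mu_{\beta_0},\dots,\mu_{\beta_d}).$$

(3) No nonzero polynomial on $\mathcal T$ vanishes at all rational points with positive coordinates. Evaluations at such points therefore span the dual of the space of rational polynomials of degree at most $2d$. So some positive integer multiple $M\Lambda$ is an integer combination of these evaluations. Its coefficients sum to zero, because $\Lambda1=0$. Repeating points according to their multiplicities, we obtain

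$$M\Lambda f=\sum_{i=1}^gf(\theta_i^+)-\sum_{i=1}^gf(\theta_i^-).$$

Adding one common point ensures $g\ge1$. None of these choices depends on the measures.

(4) Apply the last identity to $F$ and exponentiate. Since $\Omega$ annihilates all elements of positive degree,

$$\prod_i\Phi(\nu_i^+)=(1+M\mathcal K\Omega)\prod_i\Phi(\nu_i^-)=\prod_i\Phi(\nu_i^-)+M\mathcal K\Omega .$$

Lemma 1 now gives eq. (6). ∎

## 3. Diophantine Equations and the Orbits of One Matrix

Jordan blocks are a standard way to produce polynomial sequences, as in [9]. The obstacle here is that each column of a determinant has its own time index, so a variable can occur in only one column. We first write Diophantine equations in a form that respects this restriction.

### 3.1. Chains

For an integer $L\ge0$, let $\mathcal F$ be one of the following groups of integer sequences in $k\in\mathbb N$:

$$\mathcal F_{\rm pol}=\operatorname{span}_{\mathbb Z}\{1,k,\dots,k^{L+2}\},\qquad \mathcal F_{\rm exp}=\operatorname{span}_{\mathbb Z}\{1,k,2^k,2^{2k},\dots,2^{(L+2)k}\}.$$

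Both are closed under the shift $k\mapsto k+1$. Fix a basis $f_0=1,f_1,\dots,f_h$ of $\mathcal F$ with $f_l(0)=0$ for $l\ge1$.

**Definition 2.** A *chain* of length $m$ over $\mathcal F$ is a family $\alpha_{ji}\in\mathcal F$, $0\le i<j\le m$. For $k=(k_1,\dots,k_m)\in\mathbb N^m$, it defines integers

$$\xi_0=1,\quad \xi_j=\sum_{i<j}\alpha_{ji}(k_j)\,\xi_i,\qquad\qquad \eta_m=1,\quad\eta_i=\sum_{j>i}\alpha_{ji}(k_j)\,\eta_j .$$

Its *output* is $H(k)=\xi_m$. Put $d=(m+1)(h+1)$ and $q=d+1$. The chain is *regular* if $\eta_j\equiv1\pmod q$ for all $k$ and all $1\le j\le m$.

Thus a chain may reuse earlier values, but each variable $k_j$ produces only one value. In particular, it cannot produce both $k_j$ and $k_j^2$. We recover squares through divisibility, in the manner of the classical definability arguments of [13].

**Lemma 3.** Let $y,z\in\mathbb N$, and fix either of the following conditions.

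- (P) Both $z$ and $z+2y+1$ are squares.
- (E) There are $k,k',k''\in\mathbb N$ with $2^k+4^{k'}=2^{k''}+4^{k''}$, $\;2^k\le2y+1$ and $z\le4^{k'}$.

Then $z=y^2$ if and only if that condition holds and

$$2y+1\mid 2z+y,\qquad 2y+3\mid 2z+3y. \tag{7}$$

**Proof.** If $z=y^2$, then (7) and (P) hold. For (E), take $k=k'=k''$ with $y\le2^k\le2y+1$.

Conversely, (P) gives $2y+1\ge2\sqrt z+1$, so $z\le y^2$. In (E), uniqueness of binary expansions gives $\{k,2k'\}=\{k'',2k''\}$ as multisets. Hence $k=k'$ or $k=4k'$, and $z\le4^k$. So either condition implies $z\le(2y+1)^2$. By (7), the coprime odd numbers $2y+1$ and $2y+3$ both divide $2(z-y^2)$. Their product therefore divides $z-y^2$. It also exceeds $|z-y^2|$, so $z=y^2$. ∎

We use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It states that every recursively enumerable set $X\subseteq\mathbb N$ is the set of parameters $a$ for which some fixed integer polynomial equation $P(a,y_1,y_2,\dots)=0$ has a solution in $\mathbb N$.

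**Lemma 4.** Let $X\subseteq\mathbb N$ be recursively enumerable, and choose the type $\mathcal F_{\rm pol}$ or $\mathcal F_{\rm exp}$. There are $L$, $m$ and a family of regular chains of length $m$ over $\mathcal F$, with coefficients affine in $a\in\mathbb N$, whose output has a zero in $\mathbb N^m$ exactly when $a\in X$.

**Proof.** (1) Move the negative terms of $P=0$ to the other side. Name $a$ and each intermediate sum and product by a new unknown, and use $(y+y')^2=y^2+y'^2+2yy'$. This standard reduction leaves affine equations and equations $z=y^2$, in unknowns from $\mathbb N$. Replace each equation $z=y^2$ by the conditions of Lemma 3, using (P) for $\mathcal F_{\rm pol}$ and (E) for $\mathcal F_{\rm exp}$. Turn inequalities into equations with further unknowns. Finally, add one dummy unknown that occurs in no equation.

Represent each unknown by a step $\xi_j=k_j$. Represent the nonlinear expressions in (P) and (E) by steps

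$$\xi_j=k_j^2,\qquad \xi_j=2^{k_j},\qquad\xi_j=4^{k_j},\qquad\xi_j=2^{k_j}+4^{k_j}.$$

For the first condition in (7), use a step $\xi_j=qk_j(2y+1)$ and the equation $\xi_j=q(2z+y)$. Treat the second in the same way.

We obtain nonnegative values $\xi_1,\dots,\xi_{m-2}$ and integer affine functions $G_1,\dots,G_L$ of these values and of $a$. The system $G_1=\dots=G_L=0$ is solvable exactly when $a\in X$. The numbers $m$ and $L$ do not depend on $q$, so we may take the value of $q$ required by Definition 2.

(2) Two further steps combine the equations. Put $\Sigma=\xi_1+\dots+\xi_{m-2}$ and

$$\xi_{m-1}=-k_{m-1},\qquad G_0=\Sigma+\xi_{m-1},\qquad S=qC\,(2+2a+\Sigma-\xi_{m-1}).$$

Here $C$ is a power of $2$ exceeding twice the sum of the absolute values of all coefficients of $G_0,\dots,G_L$. Then $G:=\sum_{i=0}^L|G_i|<S/2$ for all $k$ and $a$. Let $x=q(k_m+1)$ for $\mathcal F_{\rm pol}$ and $x=q\,2^{k_m}$ for $\mathcal F_{\rm exp}$, and set

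$$\xi_m=x^{L+1}(x-S)+\sum_{i=0}^Lx^iG_i. \tag{8}$$

This is a chain step, and its coefficients are affine in $a$.

(3) Suppose $\xi_m=0$. Then $|x-S|\le G/x\le G$, so $x\ge S-G>G$. Consequently $|x-S|<1$, that is, $x=S$. Now $\sum x^iG_i=0$ with every $|G_i|<x$. The first nonzero $G_i$ would be divisible by $x$, so all $G_i$ vanish and $a\in X$.

Conversely, let $a\in X$ and solve $G_1=\dots=G_L=0$. Choose the dummy unknown so that $1+a+\Sigma$ is a power of $2$, and take $k_{m-1}=\Sigma$. Then $G_0=0$, and $S/q=2C(1+a+\Sigma)$ is a power of $2$. Some $k_m$ therefore gives $x=S$ and $\xi_m=0$.

(4) For $1\le i<j<m$, every value of $\alpha_{ji}$ is divisible by $q$. Since $q\mid x$, eq. (8) shows that $\alpha_{mi}(k_m)$ is congruent to the coefficient of $\xi_i$ in $G_0$. That coefficient is $1$ for $1\le i<m$. Hence $\eta_i\equiv1\pmod q$, and the chain is regular. ∎

### 3.2. Detecting the zeros of a chain

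Let $\varepsilon_0,\dots,\varepsilon_m$ be the unit vectors of $\mathbb R^{m+1}$. Identify $\mathbb R^d$ with the space of vector-valued sequences that has the basis $f_l\varepsilon_i$, $0\le l\le h$, $0\le i\le m$. Let $U$ be the integer matrix of the shift, $(Uw)(k)=w(k+1)$. For $\mathcal F_{\rm pol}$, its only eigenvalue is $1$. For $\mathcal F_{\rm exp}$, its eigenvalues are $1,2,4,\dots,2^{L+2}$ and its Jordan blocks have size at most two.

A chain defines the vectors

$$\psi_j=\varepsilon_j-\sum_{i<j}\alpha_{ji}\varepsilon_i\qquad(1\le j\le m).$$

We also use the following *auxiliary vectors*, which depend only on $m$ and $\mathcal F$:

$$\zeta=\frac{\varepsilon_0}{q},\qquad \zeta_{il}=\frac{f_l\varepsilon_i}{q}\quad(0\le i\le m,\ 1\le l\le h),\qquad \chi_c=-\varepsilon_m-\sum_{i,l}\zeta_{il}-c\,\zeta\quad(c=0,\pm1).$$

For measures $\rho_1,\dots,\rho_m$, put

$$K_c=K\big(\delta_{\chi_c},\delta_\zeta,(\delta_{\zeta_{il}})_{i,l},\rho_1,\dots,\rho_m\big),\qquad T(\rho_1,\dots,\rho_m)=\frac{(-1)^dq^{d-m}}{2}\,(K_1-2K_0+K_{-1}). \tag{9}$$

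Here $K$ has $2+(m+1)h+m=d+1$ arguments, as required.

**Lemma 5.** For a regular chain and $k\in\mathbb N^m$, the vectors $\zeta$, $\zeta_{il}$ and $w_j=U^{k_j}\psi_j$ form a basis of $\mathbb R^d$. Moreover, $T(\delta_{w_1},\dots,\delta_{w_m})$ equals $1$ if $H(k)=0$, and $0$ otherwise.

**Proof.** (1) The vectors $\zeta_{il}$ span the sequences that vanish at $0$. The values at $0$ of $q\zeta,w_1,\dots,w_m$ are $\varepsilon_0,\psi_1(k_1),\dots,\psi_m(k_m)$, and these form a triangular matrix with unit diagonal. So the stated vectors are a basis, with absolute determinant $q^{m-d}$.

(2) The recursion for $\eta$ gives

$$\sum_{j=1}^m\eta_j\psi_j(k_j)=\varepsilon_m-\eta_0\varepsilon_0 .$$

The row $(\xi_0,\dots,\xi_m)$ annihilates every $\psi_j(k_j)$, so $\eta_0=H(k)$. Since the $w_j$ have integer coordinates, there are integers $n_{il}$ with

$$\sum_j\eta_jw_j=\varepsilon_m-H(k)\varepsilon_0-\sum_{i,l} n_{il}f_l\varepsilon_i .$$

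Equivalently,

$$\chi_c+(qH(k)+c)\,\zeta+\sum_{i,l}(qn_{il}+1)\,\zeta_{il}+\sum_j\eta_jw_j=0. \tag{10}$$

By step (1), the cofactors $\Delta_j$ in eq. (5) are the coefficients of eq. (10), multiplied by a common factor $\pm q^{m-d}$.

(3) All coefficients of eq. (10), except that of $\zeta$, are independent of $c$ and congruent to $1$ modulo $q$. So a set $J$ in eq. (5) that omits $\zeta$ contributes nothing to the second difference in eq. (9).

For an integer $y$, the number $|y+1|-2|y|+|y-1|$ is $2$ if $y=0$, and $0$ otherwise. If $J$ contains $\zeta$, its coefficient sum at $c=0$ is congruent to $|J|-1$ modulo $q$, and $0\le|J|-1\le d<q$. Only $J=\{\zeta\}$ can therefore contribute. Its contribution to $K_1-2K_0+K_{-1}$ is $2(-1)^dq^{m-d}$ when $H(k)=0$, and $0$ otherwise. ∎

For $\lambda>0$, define the orbit measure $o_N(w)=\sum_{0\le k<N}\lambda^k\delta_{U^kw}$. Lemma 5 and multilinearity give

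$$T\big(o_N(\psi_1),\dots,o_N(\psi_m)\big)=\Theta_N:=\sum_{\substack{0\le k_1,\dots,k_m<N\\ H(k)=0}}\lambda^{k_1+\dots+k_m}. \tag{11}$$

If $\lambda U$ is stable, then $\lambda<1$ and eq. (11) also holds for $N=\infty$, with all sums absolutely convergent.

## 4. Volume Comparison for Finite-time Zonotopes

**Theorem 3.** Let $X\subseteq\mathbb N$ be recursively enumerable, and let $\lambda>0$ be rational. There are a rational matrix $A$ with spectrum $\{0,\lambda\}$ and rational matrices $B^\pm(a)$ of one fixed size, affine in $a$, such that the following hold for every $a\in\mathbb N$.

1) Both $B^+(a)$ and $B^-(a)$ have full row rank.

2) If $a\notin X$, then $V_N(A,B^+(a))=V_N(A,B^-(a))$ for all $N\ge1$.

3) If $a\in X$, then $V_N(A,B^+(a))>V_N(A,B^-(a))$ for all sufficiently large $N$.

**Proof.** (1) Take the chains of Lemma 4 over $\mathcal F_{\rm pol}$. For $N\ge1$, put $\sigma_N=2\sum_{k<N}\lambda^k-\frac12$ and define the probability measures

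$$\mu(v,v')=\sigma_N^{-1}\Big(o_N(v)+o_N(v')-\tfrac12\delta_{v'}\Big).$$

Note that $\mu(0,0)=\delta_0$. Modulo multiples of $\delta_0$, which $K$ ignores, we have

$$o_N(v)\equiv\sigma_N\,\mu(v,0),\qquad \delta_v\equiv2\sigma_N\big(\mu(v,0)-\mu(0,v)\big).$$

Let $(v_l,v_l')$, $1\le l\le\ell$, list the pairs $(\psi_j,0)$, together with the pairs $(w,0)$ and $(0,w)$ for each auxiliary vector $w$. Put $(v_0,v_0')=(0,0)$ and $\mu_l=\mu(v_l,v_l')$. By eqs. (9) and (11),

$$\sigma_N^{-(d+1)}\Theta_N=\sum_\beta c_\beta K(\mu_{\beta_0},\dots,\mu_{\beta_d}),$$

with rational $c_\beta$ independent of $N$ and $a$. Let $g,M,\theta^\pm$ be given by Theorem 2.

(2) Add to $\mathbb R^d\times\mathbb R^g$ one coordinate for each triple $(i,t,l)$, with unit vector $e'_{itl}$. Put $A=\operatorname{diag}(\lambda U,\lambda I_g,0)$. For each triple, writing $\theta=\theta^\pm_{itl}$, give $B^\pm(a)$ the three columns

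$$(\theta tv_l,\ \theta e_i,\ 0),\qquad(\theta tv'_l,\ \theta e_i,\ \tfrac12e'_{itl}),\qquad(0,\ 0,\ \tfrac12e'_{itl}).$$

They are affine in $a$. They span the state space, because $v_0=0$ and the other $v_l$ include the basis of Lemma 5 for $k=0$.

(3) Each added coordinate is nonzero on exactly two columns of $P_N$, which have the form $(b,\frac12)$ and $(0,\frac12)$. Expand the determinants of eq. (2) along that coordinate. The choices that use exactly one of the two columns give the minors of the remaining generators, with total weight $\frac12+\frac12=1$. The choices that use both give the minors containing $b/2$. So the volume is unchanged if we delete the coordinate and replace the two columns by $b/2$.

After all added coordinates are deleted, the generators are those of the measures $\sigma_N\nu^\pm_1,\dots,\sigma_N\nu_g^\pm$. Therefore eq. (6) gives

$$V_N(A,B^+(a))-V_N(A,B^-(a))=\sigma_N^{d+g}\,M\sigma_N^{-(d+1)}\Theta_N=M\sigma_N^{g-1}\Theta_N .$$

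By Lemma 4, $\Theta_N$ is always zero if $a\notin X$, and is eventually positive if $a\in X$. ∎

**Corollary 1.** **Problem 1** is undecidable for a fixed matrix $A$ with spectrum $\{0,1\}$ and a fixed number of inputs. The first horizon at which the two volumes differ has no computable upper bound in terms of $B^+$ and $B^-$.

**Proof.** Apply Theorem 3 with $\lambda=1$ and a recursively enumerable set $X$ that is not recursive. A computable bound on the horizon would decide $X$ by eq. (2). ∎

## 5. Volume Comparison for Infinite-time Zonotopes

### 5.1. Undecidability for positive eigenvalues

In infinite time the eigenvalue $0$ is unnecessary, because a point mass is a combination of two orbits:

$$\delta_w=o_\infty(w)-\lambda\,o_\infty(Uw). \tag{12}$$

**Lemma 6.** Fix $m$, $\mathcal F$ and a rational $\lambda>0$ such that $\lambda U$ is stable. There are integers $g,M\ge1$ and positive rational diagonal matrices $D^\pm$ with the following property, where $A=\lambda\operatorname{diag}(U,I_g)$. Each regular chain of length $m$ over $\mathcal F$ has a rational matrix $B$ of full row rank, affine in the coefficients of the chain, such that

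$$V_\infty(A,BD^+)-V_\infty(A,BD^-)=M\,\Theta_\infty. \tag{13}$$

**Proof.** Let $v_1,\dots,v_\ell$ list the vectors $\psi_j$, together with $w$ and $Uw$ for each auxiliary vector $w$. Put $v_0=0$. The measures $\mu_l=(1-\lambda)o_\infty(v_l)$ are probability measures, and $\mu_0=\delta_0$. By eqs. (9), (11) and (12),

$$\Theta_\infty=\sum_\beta c_\beta K(\mu_{\beta_0},\dots,\mu_{\beta_d}),$$

where the rational numbers $c_\beta$ depend only on $m$, $\mathcal F$ and $\lambda$.

Apply Theorem 2. Let $B$ have the columns $(1-\lambda)(tv_l,e_i)$, indexed by $(i,t,l)$, and let $D^\pm=\operatorname{diag}(\theta^\pm_{itl})$. The rank of $B$ is full, as in Theorem 3. The generators of $E_\infty(A,BD^\pm)$ are

$$\theta^\pm_{itl}\,(1-\lambda)\lambda^k\,(tU^kv_l,\ e_i),\qquad k\in\mathbb N .$$

These are the generators of the measures $\nu_1^\pm,\dots,\nu_g^\pm$, so eq. (6) gives eq. (13). ∎

**Theorem 4.** Let $X\subseteq\mathbb N$ be recursively enumerable, and fix one of the following spectral conditions.

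- (a) The only eigenvalue of $A$ is a prescribed rational number $\lambda\in(0,1)$.
- (b) The eigenvalues of $A$ lie in $\{1/2,1/4,\dots\}$, and its Jordan blocks have size at most two.

Then there are a rational $n\times n$ matrix $A$ satisfying that condition, rational $n\times r$ matrices $B(a)=B_0+aB_1$, and positive rational diagonal matrices $D^\pm$, such that for every $a\in\mathbb N$ the matrix $B(a)$ has rank $n$ and

$$V_\infty(A,B(a)D^+)-V_\infty(A,B(a)D^-)\ \begin{cases}>0,&a\in X,\\ =0,&a\notin X.\end{cases}$$

**Proof.** For (a), take the chains of Lemma 4 over $\mathcal F_{\rm pol}$. For (b), take them over $\mathcal F_{\rm exp}$ and put $\lambda=2^{-L-3}$. By the description of $U$ in Section 3.2, the matrix $\lambda U$ is stable, and the matrix $A$ of Lemma 6 satisfies the chosen condition. Neither $A$ nor $D^\pm$ depends on $a$. Finally, $\Theta_\infty$ is a sum of positive terms, and this sum is nonempty exactly when $a\in X$. ∎

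**Corollary 2.** Under either spectral condition, there are a fixed $A$ and a fixed number of inputs for which both equality and strict inequality in **Problem 2** are undecidable. This holds for controllable systems that differ only in their input gains. In particular, no algorithm expresses $V_\infty(A,B)$, for all rational $B$ of this size, in a notation in which equality of values is decidable.

**Proof.** Take $X$ recursively enumerable and not recursive in Theorem 4. ∎

The same holds for controllable regions. The states that the pair $\{A^{-1},B\}$ can steer to the origin in $N$ steps form the set $AR_N$, so both volumes are multiplied by the same factor.

### 5.2. Exact computation for diagonalizable matrices

The block size in condition (b) cannot be lowered. The proof uses the familiar gap argument for sums of powers of two (compare [14]).

**Theorem 5.** If $A$ and $B$ are rational, and $A$ is diagonalizable with eigenvalues in $\{1/2,1/4,\dots\}$, then $V_\infty(A,B)$ is a rational number that can be computed exactly.

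**Proof.** (1) After a rational change of coordinates, $A=\operatorname{diag}(2^{-h_1},\dots,2^{-h_n})$ with integers $h_i\ge1$, and the columns $b_j$ of $B$ are integral. By eq. (2),

$$n!\,V_\infty(A,B)=\sum_{j_1,\dots,j_n}\ \sum_{k\in\mathbb N^n}\big|\det[A^{k_1}b_{j_1},\dots,A^{k_n}b_{j_n}]\big|.$$

Fix $j_1,\dots,j_n$. The determinant is $\sum_\pi c_\pi2^{-\ell_\pi(k)}$, where $\pi$ runs over permutations, $c_\pi\in\mathbb Z$ and $\ell_\pi(k)=\sum_ih_{\pi(i)}k_i$.

(2) Choose $C\in\mathbb N$ with $2^C\ge\sum|c_\pi|$. Partition $\mathbb N^n$ by recording, for each difference $\ell_\pi(k)-\ell_{\pi'}(k)$, whether it is below $-C$, above $C$, or equal to a particular integer in between. There are finitely many parts, and each is defined by linear inequalities.

On one part, sort the exponents $\ell_\pi(k)$ increasingly and cut them into clusters at the gaps larger than $C$. A cluster with largest exponent $e$ contributes a fixed integer times $2^{-e}$. All later clusters together contribute at most $2^{C}2^{-e-C-1}=2^{-e-1}$ in absolute value. So the first cluster with a nonzero integer determines the sign of the determinant, and the determinant is zero if there is no such cluster. The sign is therefore constant and computable on each part.

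(3) The points of $\mathbb N^n$ in a rational polyhedron have a computable generating function $Q(z)/\prod_i(1-z^{v_i})$, where $Q$ is an integer polynomial and $v_i\in\mathbb N^n\setminus\{0\}$. This follows by triangulating the cone over the polyhedron [15, Chapter 3]. Evaluating it at $z_i=2^{-h_{\pi(i)}}$ gives the sum of $2^{-\ell_\pi(k)}$ over each part as a rational number. ∎

## 6. Examples

**Example 1.** The cancellation of Section 2 can be checked by hand when $d=1$. Take

$$Z=\begin{bmatrix}0&w_0&w_1&0&w_0&w_1\\1&1&1&0&0&0\\0&0&0&1&1&1\end{bmatrix},\qquad \begin{aligned}D^+&=\operatorname{diag}(3,1,1,1,2,2),\\ D^-&=\operatorname{diag}(2,1,2,2,2,1).\end{aligned}$$

By eq. (2), the columns of $ZD^+$ and $ZD^-$ generate zonotopes with the respective volumes

$$25\big(|w_0|+|w_1|\big)+25|w_0-w_1|,\qquad 30\big(|w_0|+|w_1|\big)+20|w_0-w_1| .$$

Their difference is $5\big(|w_0-w_1|-|w_0|-|w_1|\big)=5\kappa(w_0,w_1)$.

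**Example 2.** Over the polynomials of degree at most two, take the chain

$$\xi_1=k_1^2-k_1,\qquad \xi_2=\xi_1-k_2 .$$

It is regular, since $\eta_1=\eta_2=1$. Its zeros are the pairs with $k_1+k_2=k_1^2$. For any rational $\lambda\in(0,1)$, Lemma 6 gives rational matrices with $(A-\lambda I)^3=0$ and

$$V_\infty(A,BD^+)-V_\infty(A,BD^-)=M\sum_{k=0}^\infty\lambda^{k^2}.$$

This theta series is transcendental at every algebraic $\lambda$ with $0<|\lambda|<1$ [16]. Hence at least one of the two volumes is transcendental. With one input, eq. (3) would give a rational number.

## 7. Conclusions

The volumes of zonotopes generated by rational multi-input matrix pairs cannot be compared by any algorithm. In infinite time this already holds for a fixed state matrix with one positive eigenvalue, a case in which the single-input volume is an explicit product. For eigenvalues in $\{1/2,1/4,\dots\}$, diagonalizable matrices allow exact computation, and Jordan blocks of size two suffice for undecidability. With eigenvalues $0$ and $1$, equality at all finite horizons is undecidable as well.

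Our construction needs many inputs and repeated eigenvalues, and it compares two volumes with each other. It does not settle the case of two inputs, the case of diagonalizable matrices with arbitrary positive eigenvalues, or the comparison of one volume with a given rational number.
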